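# On the Size of Linear Programs for Cycle Problems: Tight Bounds for Subcycle Elimination With and Without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many inequalities a linear program with auxiliary variables needs in order to impose the subcycle elimination constraints of a cycle problem on the complete graph with $n$ vertices. The answer is $\Theta(n^3)$. The upper bound improves the $O(n^4)$ flow formulation for problems without a depot. The lower bound holds even with a depot. It also holds for the rectangle covering number, which is only $O(n^2\log n)$ for the subtour constraints of the Travelling Salesperson Problem.

For formulations that are symmetric under relabelling of the vertices, and problems without a depot, the answer is $\Theta(n^4)$. Symmetric formulations of cubic size can enforce one half of the connectivity that the constraints require, but any larger constant fraction needs quartic size.

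## 1 Introduction

The Travelling Salesperson Problem (TSP) has exponentially many subtour elimination constraints, and there are two classical ways of handling them. A Branch-and-Cut algorithm generates them when they are violated, which can be detected with $n-1$ minimum cut computations. An extended formulation imposes all of them at once by means of $n-1$ flows, with $O(n^3)$ inequalities, see Wong (1980) and Martin (1991).

In a cycle problem, such as the weighted girth problem or the Orienteering Problem, the solution may leave vertices unvisited, and a variable $y_v$ records whether $v$ is visited. The Subcycle Elimination Constraints (SEC) require connectivity $2y_v+2y_w-2$ between every two vertices $v$ and $w$. Checking them directly takes $\binom n2$ minimum cuts. Building on Fischetti et al. (1997), Kobeaga et al. (2021) give exact separation algorithms that need only $n-1$, by taking as root a vertex with maximum $y$ value.

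This root depends on the point being separated, so it is not available when a formulation is written down. Unless the problem has a depot, the natural formulation has one flow for each pair of vertices and $O(n^4)$ inequalities. We ask whether the saving from $\binom n2$ flows to $n-1$ can be obtained in a single linear program, and whether it can be taken further. We prove three results for the complete graph.

1. **The saving can be obtained.** The polytope defined by the SECs has a formulation of size $O(n^3)$ (Corollary 3.3).
2. **It cannot be taken further.** Every formulation that admits all cycles and implies the SECs has size $\Omega(n^3)$, with or without a depot (Theorem 4.3).
3. **It cannot be obtained symmetrically.** Without a depot, every symmetric formulation of this kind has at least $\binom n4$ inequalities when $n$ is large. This remains true if the right-hand sides of the SECs are multiplied by any constant greater than $1/2$, and it fails at $1/2$ (Theorem 5.5 and Corollary 5.7).

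The closest earlier results concern the spanning tree polytope. Pelleriti (2026) proved a lower bound of $\Omega(n^3/\log^7 n)$ for its formulations, and Pokutta (2026) proved a cubic bound for its symmetric formulations. Khoshkhah and Theis (2018) had shown that rectangle coverings cannot give more than $O(n^2\log n)$ for that polytope, and the same limit applies to the subtour constraints of the TSP. We show that unvisited vertices remove this limit, and we obtain a cubic bound with no logarithmic loss. The quartic bound has no counterpart for spanning trees or for the TSP, since both have symmetric formulations of their subtour constraints of cubic size. Gaps between symmetric and general formulations of other polytopes were found by Kaibel et al. (2012), Pashkovich (2014) and Goemans (2015).

Section 2 fixes the notation. Section 3 gives the cubic formulation and Section 4 the matching lower bound. Section 5 treats symmetric formulations, and Section 6 discusses the scope of the results.

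## 2 The Subcycle Closure Polytope and its Formulations

Let $G=(V,E)$ be the complete graph on $n\ge6$ vertices. For $Q\subseteq V$, let $\delta(Q)$ be the set of edges with exactly one end in $Q$, and $E(Q)$ the set of edges with both ends in $Q$. We write $x(F)=\sum_{e\in F}x_e$ and
$$\lambda_x(v,w)=\min\{x(\delta(Q)) : v\in Q,\ w\notin Q\}.$$
The indicator of a condition is denoted by $\mathbf 1[\cdot]$.

The vector $(y,x)\in\mathbb R^V\times\mathbb R^E$ of a simple cycle consists of the incidence vectors of its vertices and of its edges. The cycle polytope $P_C$ is the convex hull of these vectors. They satisfy
$$x(\delta(v))=2y_v,\qquad 0\le x_e\le y_v\le1\qquad(v\in V,\ e\in\delta(v)),\tag{1}$$
$$x(\delta(Q))\ge 2y_v+2y_w-2\qquad(v\in Q\subset V,\ w\notin Q).\tag{2}$$
Following Kobeaga et al. (2021), we denote the SEC (2) by $\langle Q,v,w\rangle$ and the polytope defined by (1) and (2) by $P_{SEC}$. They list only the sets with $3\le|Q|\le n-3$. This defines the same polytope, because (1) gives $x(\delta(Q))\ge2y_v$ when $v\in Q$ and $|Q|\le2$, and likewise for $V-Q$. Thus
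$$P_{SEC}=\{(y,x)\text{ satisfying (1)} : \lambda_x(v,w)\ge2y_v+2y_w-2\text{ for all }v\ne w\}.\tag{3}$$

**Definition 2.1.** A *formulation* is a system of linear equations and inequalities in the original variables and some auxiliary variables. Its *size* is the number of inequalities. Its *projection* $K$ is the set of values of the original variables that extend to a solution. It is *valid* if $P_C\subseteq K$, and it is an *SEC formulation* if $P_C\subseteq K\subseteq P_{SEC}$.

An SEC formulation may therefore imply other valid inequalities as well.

A *positive rectangle* of a nonnegative matrix is a product of a set of rows and a set of columns that contains no zero entry. The *rectangle covering number* is the least number of positive rectangles that cover all positive entries. We use the following observation of Yannakakis (1991).

**Lemma 2.2.** *Let $K$ be the projection of a formulation of size $r$. Consider a matrix whose rows are inequalities valid for $K$, whose columns are points of $K$, and whose entries are the slacks. Its rectangle covering number is at most $r+1$.*

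*Proof.* Extend each point to a solution. By Farkas' lemma, the slack of each valid inequality equals, on the solution set, a nonnegative combination of the $r$ slacks of the formulation and the constant 1. The matrix is therefore a sum of $r+1$ nonnegative matrices of rank at most one. Their supports are the required rectangles. ∎

## 3 A Cubic Formulation for Cycle Problems Without a Depot

By (3), it is enough to formulate the cone
$$\Lambda=\{(x,h)\in\mathbb R_+^E\times\mathbb R^E : \lambda_x(v,w)\ge h_{vw}\text{ for all }v\neq w\}.$$
When the requirements $h$ are constants, only $n-1$ of them need to be imposed, see Gomory and Hu (1961). Here they are variables, so no pair can be discarded in advance.

Instead, we let different pairs share most of their variables. We repeatedly halve the set of relevant vertices, and we remove the other vertices by splitting off. To *split off* two edges $pu$ and $uq$ of a multigraph is to replace them by an edge $pq$, or to delete them if $p=q$.

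**Theorem 3.1 (Lovász, 1976).** *Let all degrees of a multigraph be even, and let $u$ be a vertex of positive degree. Then two edges at $u$ can be split off without changing the edge connectivity between any two vertices other than $u$.*

A similar recursion over pairs of vertex blocks is used with Schur complements to compute effective resistances, see Durfee et al. (2017). The vectors that describe splitting off are the shortcuts of Naddef and Rinaldi (1993). For compact formulations of the global minimum cut, see Conforti et al. (2004) and Carr et al. (2009).

Let $c=\lceil\log_2n\rceil$, and label the vertices with distinct binary strings of length $c$. For $0\le j\le c$, the *blocks of level $j$* are the classes of vertices whose labels share their first $j$ digits. There are at most $2^j$ of them, each with at most $2^{c-j}$ vertices.

A *node* $\nu$ consists of a level $j$ and an unordered pair of blocks of that level, possibly equal. Let $U_\nu$ be the union of the two blocks. For $j\ge1$, the *parent* of $\nu$ is formed by the blocks of level $j-1$ that contain those of $\nu$. The only node of level 0 is the *root*.

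Each node has variables $x^\nu\in\mathbb R_+^{E(U_\nu)}$, which we extend by zeros to $E$. At the root, $x^\nu=x$. A node $\nu$ with parent $\pi$ also has a variable $t^\nu_{puq}\ge0$ for each triple of distinct vertices $p,u,q\in U_\pi$. Writing $\chi^e$ for the unit vector of the edge $e$, we impose
$$x^\nu\le x^\pi+\sum_{p,u,q}t^\nu_{puq}\,(\chi^{pq}-\chi^{pu}-\chi^{uq})\qquad\text{on the edges of }E(U_\pi).\tag{4}$$
Finally, for $v\ne w$ and the node $\nu$ of level $c$ with $U_\nu=\{v,w\}$, we impose
$$x^\nu_{vw}\ge h_{vw}.\tag{5}$$

**Theorem 3.2.** *This system has $O(n^3)$ variables, inequalities and nonzero coefficients, and its projection onto $(x,h)$ is $\Lambda$.*

*Proof.* There are at most $4^j$ nodes of level $j\ge1$, and the parent of each has $|U_\pi|\le2^{c-j+2}$. All three quantities are therefore
$$O\Big(\sum_{j=1}^c4^j\,8^{c-j}\Big)=O(8^c)=O(n^3).$$

Take a solution and a set $Q\subseteq V$. If $pq\in\delta(Q)$, then $pu$ or $uq$ is in $\delta(Q)$. Summing (4) over $\delta(Q)$ thus gives $x^\nu(\delta(Q))\le x^\pi(\delta(Q))$. If $v\in Q$ and $w\notin Q$, we apply this along the path from the root to the node in (5) and obtain $x(\delta(Q))\ge h_{vw}$. Hence $(x,h)\in\Lambda$.

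For the converse, it suffices to extend the rational points of $\Lambda$, because $\Lambda$ is a rational polyhedron and the projection is closed. Choose a positive integer $M$ such that all entries of $Mx$ are even integers, and regard $Mx$ as a multigraph. We define the variables from the root downwards, keeping the following property: $Mx^\nu$ is a multigraph on $U_\nu$ with even degrees, in which any two vertices $v,w$ have edge connectivity $M\lambda_x(v,w)$.

Given $x^\pi$, apply Theorem 3.1 repeatedly to each vertex of $U_\pi-U_\nu$ in turn, until that vertex is isolated. Let $Mx^\nu$ be the resulting multigraph on $U_\nu$. It has the required property. Starting from $t^\nu=0$, add $1/M$ to $t^\nu_{puq}$ whenever $pu$ and $uq$ are split off with $p\ne q$. Splittings with $p=q$ only delete edges, so (4) holds. At the node in (5), we have $x^\nu_{vw}=\lambda_x(v,w)\ge h_{vw}$. ∎

**Corollary 3.3.** *The polytope $P_{SEC}$ is the projection of a formulation of size $O(n^3)$.*

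*Proof.* Substitute $h_{vw}=2y_v+2y_w-2$, add the constraints (1), and use (3). ∎

## 4 A Cubic Lower Bound for Subcycle Elimination

In this section, we show that Corollary 3.3 is optimal even when the problem has a depot $d$. We assign weights to positive entries of a slack matrix so that the total weight is cubic, while each positive rectangle has bounded weight.

Let $L=\lfloor(n-1)/5\rfloor$, and let $k$ be an integer with $1\le k\le L$. Fix disjoint sets $A,B,Z\subseteq V-\{d\}$ with $|A|=|B|=L$ and $|Z|=3L$. We consider the following matrix.

- A row is a pair $(Q,v)$ with $Q\subseteq A\cup B\cup Z$ and $v\in Q\cap Z$. It represents the SEC $\langle Q,v,d\rangle$.
- A column is a tuple $(s,b,a,T)$, where $b\in B$, $a\in A$, $T$ is a possibly empty sequence of at most $k-1$ distinct vertices of $Z$, and $s\in Z-T$. It represents the cycle that visits $d,s,b,a$, then the vertices of $T$ in order, and returns to $d$.

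The entries are the slacks. We need one fact about the zero entries:

> $(\ast)$ If the vertices of the cycle that belong to $Q$ are consecutive and include $v$, the entry is zero.

Let $z=(z_1,\dots,z_{3L})$ be a uniformly random ordering of $Z$. Independently, let $\xi$ be a uniformly random subset of $A\cup B$. Throughout the section, $i$ ranges over $2L-k+1,\dots,2L$. Define the row $\rho_i$ and the sequence $T_i$ by
$$\rho_i=(\xi\cup\{z_1,\dots,z_i\},\,z_i),\qquad T_i=(z_{i+1},\dots,z_{2L}).$$
The set of the row $\rho_i$ meets the cycle $(z_i,b,a,T_i)$ in $\{z_i\}\cup(\xi\cap\{a,b\})$. Hence
$$\text{the entry in row }\rho_i\text{ and column }(z_i,b,a,T_i)\text{ is positive}\iff a\in\xi\text{ and }b\notin\xi.\tag{6}$$

For a positive rectangle $R=\mathcal A\times\mathcal B$, let
$$M_i=\{(a,b) : (z_i,b,a,T_i)\in\mathcal B\}.$$
This set depends on $z$ but not on $\xi$. Define
$$W(R)=\mathbb E\sum_i|M_i|\,\mathbf 1[\rho_i\in\mathcal A],\qquad N(R)=\mathbb E\sum_i\mathbf 1[M_i\neq\emptyset]\,\mathbf 1[\rho_i\in\mathcal A].$$
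The weight of $R$ is $W(R)$. We first bound the simpler quantity $N(R)$, using the unvisited vertices of $Z$.

**Lemma 4.1.** *Every positive rectangle satisfies $N(R)\le2$.*

*Proof.* Let $J=\{i : M_i\ne\emptyset,\ \rho_i\in\mathcal A\}$, so that $N(R)=\mathbb E|J|$. We show that each $i$ has probability at most $1/L$ of belonging to $J$ without being its largest element. This gives $\mathbb E|J|\le1+k/L\le2$.

Fix $i$, and condition on $T_i$ and $\xi$. The set $D=Z-T_i$ has $i+L$ elements. For each $s\in D$ for which $\mathcal B$ contains a column of the form $(s,b,a,T_i)$, fix one such column $(s,b_s,a_s,T_i)$. Let $S$ be the set of those $s$ for which $b_s\notin\xi$. The set $S$ is determined by the conditioning.

Suppose that $i,i'\in J$ and $i<i'$. We claim that
$$z_i\in S\subseteq\{z_1,\dots,z_i\}.\tag{7}$$
Since $M_i\ne\emptyset$, a column has been fixed for $z_i$. Since $\rho_i\in\mathcal A$, (6) gives $b_{z_i}\notin\xi$, so $z_i\in S$.

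Now suppose that some $s\in S$ lies outside $\{z_1,\dots,z_i\}$. Then the set of the row $\rho_{i'}$ contains neither $s$ nor $b_s$. It meets the cycle $(s,b_s,a_s,T_i)$ in $z_{i+1},\dots,z_{i'}$ and possibly $a_s$. By $(\ast)$, this is a zero entry of $R$, which is a contradiction. This proves (7).

Under the conditioning, $\{z_1,\dots,z_i\}$ is a uniformly random subset of $D$ of size $i$, and $z_i$ is a uniformly random element of it. As $L<i\le2L$, the probability of (7) is at most
$$\Big(\frac{i}{i+L}\Big)^{|S|}\frac{|S|}{i}\le\Big(\frac23\Big)^{|S|}\frac{|S|}{L}\le\frac1L.\qquad∎$$

To pass from $N$ to $W$, we show that the sets $M_i$ are small on average in a rectangle of maximum weight.

**Lemma 4.2.** *Every positive rectangle satisfies $W(R)\le8$.*

*Proof.* Let $R$ maximize $W$. Put $p_i=\Pr(\rho_i\in\mathcal A\mid z)$, so that $W(R)=\mathbb E\sum_ip_i|M_i|$. Let $A_i\subseteq A$ and $B_i\subseteq B$ be the two projections of $M_i$, and let $m_{i,a}$ be the number of pairs of $M_i$ that contain $a$.

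For $a\in A$, form a rectangle $R^a$ as follows. Delete the columns that visit $a$, and add the row $(Q\,\triangle\,\{a\},v)$ for each row $(Q,v)$ of $R$. The entries in the remaining columns do not depend on whether $a\in Q$, so $R^a$ is positive.

Fix $z$ and $i$, and consider how the term $p_i|M_i|$ changes from $R$ to $R^a$.

- If $a\notin A_i$, the term does not decrease.
- If $a\in A_i$, then by (6) every $\xi$ with $\rho_i\in\mathcal A$ contains $a$. Hence $p_i$ doubles, and the term becomes $2p_i(|M_i|-m_{i,a})$.

The sum of the changes over all $a\in A$ is thus at least
$$p_i\sum_{a\in A_i}(|M_i|-2m_{i,a})=p_i|M_i|\,(|A_i|-2).$$
Since $W(R^a)\le W(R)$ for every $a$, we obtain $\mathbb E\sum_ip_i|M_i||A_i|\le2W(R)$.

The same argument applies to $B$, because by (6) every $\xi$ with $\rho_i\in\mathcal A$ avoids $B_i$. As $|M_i|^{1/2}\le(|A_i|+|B_i|)/2$, it follows that
$$\mathbb E\sum_ip_i|M_i|^{3/2}\le2W(R).$$
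For $t\ge0$ we have $t^3-3t^2+4=(t-2)^2(t+1)\ge0$. Therefore
$$3|M_i|\le|M_i|^{3/2}+4\cdot\mathbf 1[M_i\ne\emptyset].$$
Multiplying by $p_i$, summing and taking expectations gives $3W(R)\le2W(R)+4N(R)$. Lemma 4.1 completes the proof. ∎

**Theorem 4.3.** *Let $d\in V$, $L=\lfloor(n-1)/5\rfloor$ and $1\le k\le L$. Suppose that the projection of a formulation contains the vectors of all cycles through $d$ with at most $k+3$ vertices, and satisfies all SECs $\langle Q,v,d\rangle$. Then its size is at least $kL^2/32-1$.*

*Proof.* Suppose that the positive rectangles $R_1,\dots,R_t$ cover the positive entries of the matrix. By (6),
$$\sum_{j=1}^tW(R_j)\ge\mathbb E\sum_i|A\cap\xi|\,|B-\xi|=\frac{kL^2}{4}.$$
Lemma 4.2 gives $t\ge kL^2/32$, and Lemma 2.2 applies. ∎

**Corollary 4.4.** *Each of the following quantities is $\Theta(n^3)$:*

1. *the minimum size of an SEC formulation;*
2. *the minimum size of a formulation with projection $P_{SEC}$, or with projection $P_{SEC}\cap\{y_d=1\}$;*
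3. *the rectangle covering number of the matrix of slacks of the SECs at the cycles.*

*Proof.* The lower bounds follow from Theorem 4.3 and its proof with $k=L$. The upper bounds follow from Corollary 3.3 and Lemma 2.2. ∎

The third statement separates cycle problems from the TSP. Deleting $d$ from a tour leaves a spanning tree of $V-\{d\}$. The subtour constraint of a set $Q\subseteq V-\{d\}$ is tight exactly when $Q$ induces a connected subgraph of that tree. By Khoshkhah and Theis (2018), the slack matrix of subtour constraints at tours therefore has rectangle covering number $O(n^2\log n)$.

## 5 A Quartic Lower Bound for Symmetric Formulations

The formulation of Section 3 depends on a labelling of the vertices. We now show that some dependence of this kind is necessary. The definition below follows Yannakakis (1991).

**Definition 5.1.** A formulation is *symmetric* if every permutation of $V$, acting on $(y,x)$, can be completed with a permutation of the auxiliary variables so that the solution set is preserved and the inequalities are permuted among themselves.

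We use the strategy of Yannakakis (1991) and Kaibel et al. (2012), also followed by Pokutta (2026). It consists of finding an affine combination of cycles that satisfies every small symmetric formulation but violates an SEC. We describe the combination by a signed measure with nonnegative marginals, as is done for constraint satisfaction problems in Chan et al. (2016). The main task is to construct this measure.

### 5.1 A Signed Measure on Words

Let $\ell\ge4$ be an integer and let $m=\ell^2$. A *word* is a map $\omega:\mathbb Z_m\to\{0,1,\mathsf v,\mathsf w\}$ that takes each of the values $\mathsf v$ and $\mathsf w$ exactly once. It describes how a cycle of length $m$ meets an SEC $\langle Q,v,w\rangle$. Positions with letter $1$ or $\mathsf v$ are called *inside*, and the others *outside*. Let $\kappa(\omega)$ be the number of cyclically adjacent pairs of positions with one inside and one outside. Every word has $\kappa(\omega)\ge2$.

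Let $(p,q)$ be a uniformly random pair of distinct positions. Independently, let $I$ be a uniformly random cyclic interval of $\ell$ positions, with complement $\bar I$. For $S\subseteq\mathbb Z_m$, let $\omega_S$ be the word with $\mathsf v$ at $p$, $\mathsf w$ at $q$, and the indicator of $S$ at the other positions. Put $\theta=(\ell-3)/(4\ell)$. For a function $f$ on words, define
$$\mu(f)=\mathbb E\Big[\big(\tfrac\ell2\mathbf 1[p\in I]-\theta\big)f(\omega_I)+\big(\tfrac\ell2\mathbf 1[q\in I]-\theta\big)f(\omega_{\bar I})+\theta f(\omega_\emptyset)+\theta f(\omega_{\mathbb Z_m})\Big].\tag{8}$$
Since $\Pr(p\in I)=\Pr(q\in I)=1/\ell$, we have $\mu(1)=1$. The next lemma shows that $\mu$ behaves like a probability measure on any three positions.

**Lemma 5.2.** *If $f\ge0$ depends only on the letters at three fixed positions, then $\mu(f)\ge0$.*

*Proof.* By linearity, we may assume that $f$ is the indicator of prescribed letters on a set $Y$ of three positions, with neither $\mathsf v$ nor $\mathsf w$ prescribed twice. For each of $p$ and $q$, the prescription either gives its value or says that it is outside $Y$. Let $F$ be this event about $(p,q)$. It is independent of $I$.

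Let $Y'\subseteq Y$ be the positions where 0 or 1 is prescribed, and let $\beta\in\{0,1\}^{Y'}$ be the prescribed string. Let $\alpha$ and $\bar\alpha$ be the probabilities that the indicators of $I$ and of $\bar I$, respectively, agree with $\beta$ on $Y'$. Put $e=1$ if $\beta$ is constant and $e=0$ otherwise.

If $F$ places $p$ outside $Y$, then $p$ is uniform on $\mathbb Z_m-Y$ given $F$ and $I$. The conditional mean of the first coefficient in (8) is then at least
$$\frac\ell2\cdot\frac{\ell-3}{m}-\theta=\theta.$$
Otherwise, that coefficient is at least $-\theta$. The same holds for $q$ and the second coefficient. Consequently,
$$\mu(f)\ge\Pr(F)\,\theta\,(\pm\alpha\pm\bar\alpha+e),$$
where the first sign is negative exactly when $\mathsf v$ is prescribed, and the second exactly when $\mathsf w$ is prescribed. There are three cases.

- If $|Y'|=3$, both signs are positive.
- If $|Y'|=2$, the signs are opposite. If $\beta$ is constant, then $e=1\ge|\alpha-\bar\alpha|$. Otherwise $\alpha=\bar\alpha$: the two positions are equally likely to be in $I$, so the strings $01$ and $10$ are equally likely.
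- If $|Y'|=1$, both signs are negative and $\alpha+\bar\alpha=1=e$.

In each case $\mu(f)\ge0$. ∎

Nevertheless, $\mu$ assigns to $\kappa$ little more than half of its minimum when $\ell$ is large.

**Lemma 5.3.** $\mu(\kappa)\le1+11/\ell$.

*Proof.* We have $\kappa(\omega_\emptyset)=\kappa(\omega_{\mathbb Z_m})=2$. If $p\in I$, then $\kappa(\omega_I)\le2+2\cdot\mathbf 1[q\in I]$. Since $\Pr(q\in I\mid p\in I)\le1/\ell$,
$$\mathbb E\big[\tfrac\ell2\mathbf 1[p\in I]\,\kappa(\omega_I)\big]\le1+1/\ell.$$
If $q\notin I$, and $p$ is neither in $I$ nor adjacent to it, then $\kappa(\omega_I)=4$. This has probability at least $1-(2\ell+2)/\ell^2\ge1-3/\ell$, so $\mathbb E\,\kappa(\omega_I)\ge4(1-3/\ell)$.

Exchanging inside with outside and $p$ with $q$ gives the same two estimates for $\omega_{\bar I}$. As $4\theta=1-3/\ell$,
$$\mu(\kappa)\le2+\frac2\ell-8\theta\Big(1-\frac3\ell\Big)+4\theta=1+\frac5\ell+\frac{24\theta}{\ell}\le1+\frac{11}\ell.\qquad∎$$

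### 5.2 From Words to Formulations

We need the following special case of Theorem 5.2B in Dixon and Mortimer (1996).

**Lemma 5.4.** *Let $n\ge40$, and let $H$ be a subgroup of the symmetric group on $V$ of index less than $\binom n4$. Then there is a set $X\subseteq V$ with $|X|\le3$ such that $H$ contains every even permutation that fixes $X$ pointwise.*

**Theorem 5.5.** *Let $\ell\ge4$ be an integer and $n\ge2\ell^2+8$. Consider a valid symmetric formulation of size less than $\binom n4$. Let $Q$ and $V-Q$ each have at least $\ell^2+4$ vertices, and let $v\in Q$ and $w\notin Q$. Then the projection contains a point with*
$$y_v=y_w=1\qquad\text{and}\qquad x(\delta(Q))\le1+11/\ell.$$

*Proof.* Let $\Gamma$ be the group of all permutations of the variables of the kind described in Definition 5.1. It acts on $V$, and every permutation of $V$ occurs. For each cycle $\tau$, choose a solution $u_0(\tau)$ that extends its vector, and put
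$$u(\tau)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\gamma^{-1}u_0(\gamma\tau).$$
This is again a solution that extends the vector of $\tau$, and $u(\gamma\tau)=\gamma u(\tau)$ for all $\gamma\in\Gamma$.

An injection $\varphi:\mathbb Z_m\to V$ defines a cycle $\tau_\varphi$. Given a word $\omega$, choose $\varphi$ uniformly among the injections that send the position of $\mathsf v$ to $v$, the position of $\mathsf w$ to $w$, the positions with letter 1 into $Q-\{v\}$, and those with letter 0 into $V-Q-\{w\}$. Define, coordinate by coordinate,
$$u^*=\mu\big(\omega\mapsto\mathbb E[u(\tau_\varphi)\mid\omega]\big).$$
Since $\mu(1)=1$, the point $u^*$ is an affine combination of solutions. It therefore satisfies the equations of the formulation. It has $y_v=y_w=1$ and $x(\delta(Q))=\mu(\kappa)$. By Lemma 5.3, it remains to show that $u^*$ satisfies each inequality $g\ge0$ of the formulation, where $g$ is an affine function.

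The stabilizer of $g$ in $\Gamma$ has index less than $\binom n4$, and so does its image in the symmetric group on $V$. Let $X$ be the set given by Lemma 5.4. The *pattern* of $\varphi$ records, for each vertex of $X$, either its position or the fact that it is unvisited.

If $\varphi$ and $\varphi'$ have the same pattern, then $\varphi'=\sigma\circ\varphi$ for a permutation $\sigma$ that fixes $X$ pointwise. We may take $\sigma$ even, by composing it if necessary with a transposition of two vertices outside $X\cup\varphi'(\mathbb Z_m)$. Hence $g(u(\tau_\varphi))$ is a nonnegative number $g_\psi$ that depends only on the pattern $\psi$, and
$$g(u^*)=\sum_\psi g_\psi\;\mu\big(\omega\mapsto\Pr(\psi\mid\omega)\big).\tag{9}$$

We now examine $\Pr(\psi\mid\omega)$. Let $N_1=|Q|-1$, and let $n_1(\omega)$ be the number of letters 1 in $\omega$. Suppose that $\psi$ assigns positions $i_1,\dots,i_j$ to $j$ vertices of $X\cap(Q-\{v\})$ and declares the other $j'$ vertices of this set unvisited. This part of the pattern has probability
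$$\frac{\prod_{t=1}^{j}\mathbf 1[\omega(i_t)=1]\ \prod_{t=0}^{j'-1}\big(N_1-n_1(\omega)-t\big)}{N_1(N_1-1)\cdots(N_1-j-j'+1)}.$$
In the second product we have $t\le2$ and $N_1\ge m+3$. Therefore
$$N_1-n_1(\omega)-t=(N_1-m-t)+\sum_{i\in\mathbb Z_m}\mathbf 1[\omega(i)\ne1]$$
is a sum of nonnegative functions, each depending on at most one position.

The vertices of $X$ in $V-Q-\{w\}$ give an independent factor of the same form. If $v$ or $w$ is in $X$, it contributes the indicator that its letter is at the prescribed position, or zero if it is declared unvisited. So each vertex of $X$ contributes one factor that is a sum of nonnegative functions of a single position.

Since $|X|\le3$, the function $\Pr(\psi\mid\omega)$ is a sum of nonnegative functions of at most three positions. Lemma 5.2 and (9) give $g(u^*)\ge0$. ∎

The SEC requires $x(\delta(Q))\ge2$ at this point, so Theorem 5.5 shows a loss by a factor that tends to 2. Replacing the root of the separation algorithms by a fractional root loses no more than this.

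**Lemma 5.6.** *There is a valid symmetric formulation of size $O(n^3)$ that implies $x(\delta(Q))\ge y_v+y_w-1$ for all $v\in Q$ and $w\notin Q$.*

*Proof.* To (1), add variables $r\in\mathbb R_+^V$ with $r(V)=1$. For each vertex $v$, add flow variables $0\le f^v_{ab}\le x_{ab}$ on the ordered pairs of distinct vertices, subject to
$$\sum_{b\ne a}(f^v_{ab}-f^v_{ba})\le2r_a-2y_v\mathbf 1[a=v]\qquad(a\in V).\tag{10}$$
This formulation is symmetric and has size $O(n^3)$.

Given a cycle, let $r$ be the unit vector of one of its vertices. For every other visited vertex $v$, let $f^v$ send one unit from that vertex to $v$ along each side of the cycle. Let the remaining flows be zero. This is a solution, so the formulation is valid.

Summing (10) over $a\in Q$ gives $x(\delta(Q))\ge2y_v-2r(Q)$. In the same way, $f^w$ gives $x(\delta(Q))\ge2y_w-2r(V-Q)$. The average of these two inequalities is the claim. ∎

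**Corollary 5.7.** *Fix $0<\eta\le1$. Consider the valid symmetric formulations that imply*
$$x(\delta(Q))\ge\eta\,(2y_v+2y_w-2)\qquad(v\in Q\subset V,\ w\notin Q).$$
*Their minimum size is $O(n^3)$ if $\eta\le1/2$, and $\Theta(n^4)$ if $\eta>1/2$. Moreover, for $n\ge296$, every symmetric SEC formulation has at least $\binom n4$ inequalities.*

*Proof.* For $\eta\le1/2$, use Lemma 5.6 and $x\ge0$. For $\eta>1/2$, the lower bound follows from Theorem 5.5 with a fixed $\ell$ such that $1+11/\ell<2\eta$. When $\eta=1$, we can take $\ell=12$.

For the quartic upper bound, add to (1), for each ordered pair $(v,w)$, a flow from $v$ to $w$ with capacities $x$ and value at least $2y_v+2y_w-2$. This formulation is symmetric, and by (3) its projection is $P_{SEC}$. ∎

## 6 Conclusions and Future Work

On the complete graph, the reduction from $\binom n2$ flows to $n-1$ used in the exact separation algorithms of Kobeaga et al. (2021) is the best that a linear program can match, up to a constant factor. A formulation of that size exists even without a depot, but it must treat the vertices asymmetrically. A symmetric formulation with fewer than $\binom n4$ inequalities can guarantee asymptotically only half of the required connectivity.

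These lower bounds concern the size of formulations and do not bound the running time of separation algorithms. We have also not tested whether the formulation of Section 3 is useful in computation.

A natural next question concerns sparse graphs. With a depot, the flow formulation has size $O(n|E|)$. Without one, Corollary 3.3 gives $O(n^3)$ after fixing the missing edges to zero, but it gains nothing from sparsity, because splitting off creates new edges. We do not know whether size $O(n|E|)$ is possible in that case.

## References

R. D. Carr, G. Konjevod, G. Little, V. Natarajan and O. Parekh. Compacting cuts: a new linear formulation for minimum cut. *ACM Transactions on Algorithms*, 5(3), 2009.

S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

M. Conforti, G. Rinaldi and L. Wolsey. On the cut polyhedron. *Discrete Mathematics*, 277, 2004.

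J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

D. Durfee, R. Kyng, J. Peebles, A. B. Rao and S. Sachdeva. Sampling random spanning trees faster than matrix multiplication. In *Proceedings of STOC*, 2017.

M. Fischetti, J. J. Salazar González and P. Toth. A branch-and-cut algorithm for the symmetric generalized traveling salesman problem. *Operations Research*, 45(3), 1997.

M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153, 2015.

R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the SIAM*, 9(4), 1961.

V. Kaibel, K. Pashkovich and D. O. Theis. Symmetry matters for sizes of extended formulations. *SIAM Journal on Discrete Mathematics*, 26(3), 2012.

K. Khoshkhah and D. O. Theis. On the combinatorial lower bound for the extension complexity of the spanning tree polytope. *Operations Research Letters*, 46, 2018. arXiv:1702.01424.

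G. Kobeaga, M. Merino and J. A. Lozano. On solving cycle problems with Branch-and-Cut: extending shrinking and exact subcycle elimination separation algorithms. *Annals of Operations Research*, 2021. arXiv:2004.14574.

L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 28, 1976.

R. K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters*, 10(3), 1991.

D. Naddef and G. Rinaldi. The graphical relaxation: a new framework for the symmetric traveling salesman polytope. *Mathematical Programming*, 58, 1993.

K. Pashkovich. Tight lower bounds on the sizes of symmetric extensions of permutahedra and similar results. *Mathematics of Operations Research*, 39(4), 2014.

N. Pelleriti. A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026.

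S. Pokutta. (Approximate) symmetric extension complexity of the spanning tree polytope. arXiv:2606.17017, 2026.

R. T. Wong. Integer programming formulations of the traveling salesman problem. In *Proceedings of the IEEE International Conference of Circuits and Computers*, 1980.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.
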